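# Mixing Time of Strongly Connected Stochastic Marked Graphs and the Submarking-Probability Problem

Claude

*Autonomous unpublished manuscript*

*Abstract* — The steady state of a live, strongly connected marked graph with random firing times is studied. Let $n$ be the number of vertices and $D$ the largest round-trip token distance between two vertices. For exponential firing at rates that are nondecreasing in the input token counts, the marking process is shown to mix within $O(nD^2)$ mean cycle times. The constant depends on neither the graph nor the rates, and the order is optimal in the worst case. Hence the steady-state probability of a submarking can be estimated within additive error $\varepsilon$ using $O(n^2D^2/\varepsilon^2)$ expected simulated firings. Approximating it within a constant factor is NP-hard. For single-server vertices whose firing times satisfy a regularity condition, the firing epochs forget their initial values, up to a common shift, after polynomially many rounds. For exponential single servers, this yields an algorithm called SAMPLE, which draws an exactly stationary marking in an expected number of operations polynomial in the size of the graph and $D$. The results extend to live, connected graphs with finite capacities.

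## I. Introduction

Petri nets with random firing times are a standard model for the performance of concurrent systems [4]. Among them, marked graphs describe synchronization without choice. They include production lines with finite buffers, assembly systems, and fork-join queueing networks with blocking [5], [6]. With exponential firing times, such a system is a finite Markov chain. However, the chain may have exponentially many states, and in general it is not reversible and has no product-form solution. Much of the literature is therefore devoted to bounds and to heuristic decompositions [5], [7].

The untimed theory is well understood. Commoner *et al.* [2] and Murata [3] characterized the reachable markings. Comeau and Thulasiraman [1] considered *submarkings*, in which token counts are prescribed on only some of the edges. They reduced submarking reachability, with or without capacities, to a shortest-distance computation. Thus one can decide, without listing the states, whether certain buffers can be full while certain others are empty. A designer also needs to know how often this happens.

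For the timed model, Baccelli [8] developed the ergodic theory, and Mairesse [9] related convergence to a loss of memory in products of random max-plus matrices. Bouillard and Gaujal [11] applied coupling from the past [10] to obtain exact samples. To our knowledge, no bound on the convergence time that is polynomial in the size of the graph and the number of tokens has been available for general marked graphs. Polynomial bounds are known for special systems, notably the homogeneous exclusion process on a circle or a segment [12], [13].

In this paper we determine, up to a constant factor, the worst-case mixing time of live, strongly connected marked graphs with monotone exponential rates. Measured in mean cycle times, it is $\Theta(nD^2)$, where $D$ is read off from the token distances used in [1]. We deduce algorithms for submarking probabilities and, in the single-server case, for exact sampling. Their operation counts do not depend on the rates. They are polynomial in the value of $D$, and so are polynomial in the input size when token counts are written in unary.

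The proofs adapt ideas from other areas. Forcing two processes to meet by a slight change of dynamics, and paying for the change in relative entropy, is a method used for diffusions [14] and for noisy contractions [15]. The observation that two competing species can coexist for only a few values of their relative speed is due to Häggström and Pemantle [16]. Small rescalings of passage times are used in [17] to bound fluctuations, and related perturbations are used in [18] to prove coalescence of planar geodesics.

The paper is arranged as follows. Sections II–IV formulate the problem and develop its order structure. The mixing time is determined in Section V and applied to submarking probabilities in Section VI. Section VII treats capacities. Loss of memory is proved in Section VIII, and Algorithm SAMPLE is presented in Section IX.

## II. Preliminaries

Let $G=(V,E)$ be a directed graph with $n\ge2$ vertices, $m$ edges and incidence matrix $A$. A *marking* $M$ assigns a nonnegative integer number of tokens to each edge. The *enabling number* of a vertex is the least token count on its input edges, and the vertex is *enabled* if this number is positive. Firing an enabled vertex removes a token from each input edge and adds one to each output edge.

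If each vertex $v$ fires $\sigma_v$ times, $M$ becomes $M+A^t\sigma$. The edge $e=(u,v)$ then carries $M(e)+\sigma_u-\sigma_v$ tokens.

Except in Section VII, $G$ is strongly connected and the initial marking $M_0$ is *live*, that is, every directed circuit carries a token. We write $\mathcal R$ for the set of reachable markings.

*Theorem 1 (Reachability Theorem [2], [3]):* A marking $M$ belongs to $\mathcal R$ if and only if $M=M_0+A^t\sigma$ for an integer vector $\sigma$. ■

Firing preserves the token count of every directed circuit. So $\mathcal R$ is finite, its members are live, and each is reachable from every other. Any of them can serve as $M_0$.

Let $d_{uv}$ be the least token count under $M_0$ of a directed path from $u$ to $v$, with $d_{vv}=0$. Define

$$D\triangleq\max_{u,v}\,(d_{uv}+d_{vu}). \tag{1}$$

This number is the same for every choice of $M_0$ in $\mathcal R$. By liveness $D\ge1$, and $D$ is at most twice the total number of tokens.

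*Lemma 1:* If $M\in\mathcal R$ and $M+A^t\sigma\ge0$, then $|\sigma_u-\sigma_v|\le D$ for all $u,v$. For any $M,M'\in\mathcal R$ there is an integer vector $\sigma$ with $M'=M+A^t\sigma$ and $0\le\sigma_v\le D$ for all $v$.

*Proof:* Take $M$ as the initial marking. Summing the inequalities along a shortest path from $u$ to $v$ gives $\sigma_v-\sigma_u\le d_{uv}\le D$. For the second claim, take any integer solution and subtract its least entry from every entry. ■

## III. Formulation of the Submarking-Probability Problem

In a *stochastic marked graph*, vertex $v$ fires at exponential rate $r_v(M)$ while the marking is $M$. We assume that the rates are *monotone*, meaning that

i) $r_v(M)>0$ if and only if $v$ is enabled under $M$, and

ii) $r_v(M)$ is a nondecreasing function of the token counts on the input edges of $v$.

A *single-server* vertex fires at a constant rate $\mu_v$ whenever it is enabled. A vertex with $s$ servers, $1\le s\le\infty$, fires at $\mu_v$ times the smaller of $s$ and its enabling number. All these rates are monotone.

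The marking process is an irreducible Markov chain on $\mathcal R$. Let $\pi$ be its stationary distribution. By Lemma 1, all vertices have the same long-run firing rate. Its reciprocal is the *mean cycle time* $\lambda$:

$$\sum_{M\in\mathcal R}\pi(M)r_v(M)=1/\lambda,\qquad\forall v\in V. \tag{2}$$

Let $\Delta(t)$ be the total variation distance between $\pi$ and the law of the marking at time $t$, maximized over initial markings in $\mathcal R$. The *mixing time* $t_{\rm mix}$ is the least $t$ with $\Delta(t)\le1/4$. The function $\Delta$ is nonincreasing, and [19, Ch. 4]

$$\Delta(t)\le2^{-\lfloor t/t_{\rm mix}\rfloor}. \tag{3}$$

Suppose that token counts are prescribed on a set of edges, and let $F\subseteq\mathcal R$ consist of the markings that agree with them. The *submarking-probability problem* is to evaluate $\pi(F)$. By irreducibility, $\pi(F)>0$ exactly when the submarking is reachable. The method of [1] therefore decides whether $\pi(F)$ vanishes.

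## IV. Structure of the Firing Process

Give each vertex $v$ an independent unit-rate Poisson process on $(0,\infty)$, and let $N_v(s)$ count its points in $(0,s]$. We imagine a clock at $v$ that moves along this half-line and fires $v$ whenever it reaches a point.

For a vector $a$ of clock positions, put $N(a)=(N_v(a_v))_{v\in V}$ and $M[a]=M_0+A^tN(a)$. We consider only vectors with $M[a]\ge0$, and we write $f_v(a)=r_v(M[a])$. Monotonicity of the rates gives

$$a\le b\ \text{ and }\ a_v=b_v\quad\Longrightarrow\quad f_v(a)\le f_v(b). \tag{4}$$

Indeed, $v$ has fired equally often under $a$ and $b$, while every other vertex has fired at least as often under $b$.

A *trajectory* is a continuous, piecewise linear clock vector $a(t)$, $t\ge0$, with finitely many pieces in each bounded interval. A dot denotes the right derivative. The trajectory is *free* if $\dot a=f(a)$. The clock of a disabled vertex then stands still, so all firings are legal.

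For an integer vector $\sigma\ge0$, let $a^\sigma$ place each clock $v$ at its $\sigma_v$th point, or at $0$ if $\sigma_v=0$. Along the free trajectory starting at $a^\sigma$, the process $M[a(t)]$ is the marking process started at $M_0+A^t\sigma$. This is the usual time-change representation of a Markov chain [20, Ch. 6]. It also holds for a random $\sigma$ that is independent of the Poisson processes.

*Lemma 2:* Let $a,b$ be trajectories with $a(0)\le b(0)$. Suppose that $\dot a_v(t)\le\dot b_v(t)$ whenever $a(t)\le b(t)$ and $a_v(t)=b_v(t)$. Then $a(t)\le b(t)$ for all $t$. In particular, free trajectories preserve order.

*Proof:* Otherwise, let $t$ be the infimum of the times at which the inequality fails. By continuity it holds at $t$. Both trajectories are linear just after $t$, so the hypothesis extends it beyond $t$, a contradiction. The last assertion follows from (4). ■

Fix a vertex $v$, and let $S_j(M)$ be the time of its $j$th firing when the process starts at $M$.

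*Lemma 3:* For every $M\in\mathcal R$,

$$D\lambda\le\mathbb E\,S_{2D}(M)\le3D\lambda. \tag{5}$$

Moreover, the expected total number of firings in $[0,T]$ is at most $n(D+T/\lambda)$.

*Proof:* Let $M,M'\in\mathcal R$, and choose $\sigma$ as in Lemma 1. Take $M$ as the initial marking, and compare the free trajectories from $0$ and from $a^\sigma$. By Lemma 2, at all times each vertex has fired at most $D$ more times in the process started at $M$ than in the process started at $M'$. Drawing $M'$ from $\pi$ proves the last assertion.

The comparison also gives $\mathbb E S_j(M')\le\mathbb E S_{j+D}(M)$ for all $M,M'$. Now let $M^*$ have the stationary law of the marking left by a firing of $v$. The intervals between firings of $v$ then have mean $\lambda$, so $\mathbb E S_j(M^*)=j\lambda$. Hence

$$D\lambda=\mathbb E S_D(M^*)\le\mathbb E S_{2D}(M)\le\mathbb E S_{3D}(M^*)=3D\lambda.\qquad■$$

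## V. The Mixing Time

### 5.1. The Upper Bound

We place a stationary copy of the process ahead of the given one, and slow each of its clocks slightly for as long as that clock is ahead. The time needed for the copies to meet is inversely proportional to the slowdown. The change in law, measured by relative entropy, is quadratic in the slowdown.

*Theorem 2 (Mixing Theorem):* Every live, strongly connected marked graph with monotone rates satisfies

$$t_{\rm mix}\le10^4\,nD^2\lambda. \tag{6}$$

*Proof:* Let $M_0\in\mathcal R$ be arbitrary. Independently of the Poisson processes, draw a marking from $\pi$, and write it as $M_0+A^t\sigma$ with $0\le\sigma_v\le D$. Let $a$ and $b^*$ be the free trajectories starting at $0$ and $a^\sigma$, respectively. Then $M[a(t)]$ is the process started at $M_0$, and $M[b^*(t)]$ is stationary.

*Construction:* Fix $\delta>0$ and put $\rho=1/(1+\delta)$. Define $b$ by $b(0)=a^\sigma$ and

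$$\dot b_v=\begin{cases}\rho f_v(b),&b_v>a_v,\\ \max\{\rho f_v(b),\,f_v(a)\},&b_v=a_v.\end{cases} \tag{7}$$

This rule maintains $b\ge a$. Between successive changes of $N(a)$ and $N(b)$, each coordinate changes slope at most once, namely when its gap closes. The rates are bounded, so (7) defines a trajectory. By (4),

$$\rho f_v(b)\le\dot b_v\le f_v(b). \tag{8}$$

Thus the firings of $b$ are legal. Also, (4) and Lemma 2 give $b\le b^*$.

*Meeting:* Let $\tau$ be the first time at which $a(\tau)\ge a^\sigma$. By Lemma 1, once one vertex has fired $2D$ times, every vertex has fired at least $D$ times. Hence $\mathbb E\tau\le3D\lambda$ by (5). Put

$$\psi(t)=\max\{t,\ \tau+\rho t\},\qquad c(t)=a(\psi(t)).$$

We claim that $b\le c$. This holds at time $0$. To apply Lemma 2, suppose that $b(t)\le c(t)$ and $b_v(t)=c_v(t)$. There are two cases.

*Case 1:* $\psi(t)>t$.

Here $\dot c_v=\rho f_v(c)\ge\rho f_v(b)$ by (4), so it suffices to show that $\dot b_v=\rho f_v(b)$. This is immediate if $b_v(t)>a_v(t)$. Otherwise $a_v(t)=b_v(t)=a_v(\psi(t))$. The nondecreasing function $a_v$ is then constant on $[t,\psi(t)]$. So $f_v(a(t))=0$, and (7) again gives $\dot b_v=\rho f_v(b)$.

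*Case 2:* $\psi(t)=t$.

Here $a(t)=b(t)=c(t)$ and $\dot\psi(t)=1$. Thus $\dot b_v=f_v(a)=\dot c_v$.

This proves the claim. For $t\ge(1+\delta)\tau/\delta$ we have $c(t)=a(t)$, and hence $b(t)=a(t)$. By Markov's inequality,

$$\Pr\{a(T)\ne b(T)\}\le\frac{3(1+\delta)D\lambda}{\delta T}. \tag{9}$$

*Change of law:* Condition on $\sigma$ and on the Poisson points up to $a^\sigma$. Since $a\le b$, the velocity (7) depends only on points that $b$ has already reached. The distance from each clock of $b$ to its next point is therefore still a unit exponential. Consequently, the firings of $b$ form a counting process with predictable intensities $\beta_v(t)=\dot b_v(t-)$. After the same firing history, the unmodified process would have intensities $\varphi_v(t)=f_v(b)(t-)$.

By (8), these bounded intensities vanish together. The likelihood formula for counting processes [21, Ch. VI] gives the relative entropy of the modified law with respect to the unmodified law on $[0,T]$ as

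$$\mathbb E\int_0^T\sum_v\Big(\beta_v\ln\frac{\beta_v}{\varphi_v}-\beta_v+\varphi_v\Big)\,dt. \tag{10}$$

Where $\beta_v>0$, write $\varphi_v=(1+u)\beta_v$ with $0\le u\le\delta$. The summand is then

$$\beta_v\big(u-\ln(1+u)\big)\le\beta_v\delta^2/2.$$

So (10) is at most $\delta^2/2$ times the expected number of firings of $b$.

Now average over the conditioning, which has the same law for $b$ and $b^*$. Since $b(0)=b^*(0)$ and $b\le b^*$, the expected number of firings of $b$ is at most $nT/\lambda$ by (2). Pinsker's inequality shows that the law of $M[b(T)]$ is within $(\delta/2)\sqrt{nT/\lambda}$ of $\pi$ in total variation. Together with (9), this gives

$$\Delta(T)\le\frac{3(1+\delta)D\lambda}{\delta T}+\frac\delta2\sqrt{\frac{nT}{\lambda}}. \tag{11}$$

Take $T=10^4nD^2\lambda$ and $\delta=1/(400nD)$. The first term is $3(1+\delta)/25<1/8$, and the second is $1/8$. ■

### 5.2. A Matching Lower Bound

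*Theorem 3:* For every even $n\ge4$ and every integer $D\ge26$, there is a live, strongly connected marked graph with these parameters and with unit-rate single servers for which

$$t_{\rm mix}\ge nD^2\lambda/3200.$$

*Proof:* Put $\ell=n/2$ and $k=D-2$. Take two disjoint directed circuits of length $\ell$, each with one token. Join a vertex of the first to a vertex of the second by two opposite edges $e,e'$ carrying $k$ tokens in all. The quantity (1) equals $k+2=D$. Some vertex is always enabled, so $\lambda\le n$.

Until $e$ or $e'$ becomes empty, each of the two circuits has exactly one enabled vertex. Their total firing counts therefore agree, up to that time, with independent unit-rate Poisson processes $X_1,X_2$. During this period, the token count of $e$ differs from its initial value by less than $|X_1-X_2|/\ell+2$.

Let $T=\ell^2k^2/640$. By Kolmogorov's inequality,

$$\Pr\Big\{\sup_{t\le T}|X_1(t)-X_2(t)|>\ell k/8\Big\}\le\frac{128T}{\ell^2k^2}=\frac15 .$$

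Since $k\ge24$, we have $k/8+2\le\lfloor k/4\rfloor$. So if $e$ starts with $\lfloor k/4\rfloor$ tokens, it has fewer than $k/2$ at time $T$ with probability at least $4/5$. If it starts with $k-\lfloor k/4\rfloor$ tokens, that probability is at most $1/5$.

By Theorem 1, these two initial markings lie in the same reachability set. Hence $\Delta(T)\ge3/10$. Finally, $nD^2\lambda\le4\ell^2(k+2)^2\le5\ell^2k^2=3200\,T$. ■

## VI. A Solution to the Submarking-Probability Problem

The bound (6) involves $\lambda$, which is not known in advance. A short preliminary simulation estimates it well enough.

*Theorem 4 (Submarking-Probability Theorem):* Let $G$ be live and strongly connected, with monotone rates, and let $0<\varepsilon<1$. The probability $\pi(F)$ of any submarking can be estimated within additive error $\varepsilon$, with success probability at least $3/4$, by simulating an expected number $O(n^2D^2/\varepsilon^2)$ of firings.

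*Proof:* Let $S=S_{2D}(M_0)$. At any time before $S$, the expected remaining time is at most $3D\lambda$, by (5) and the Markov property. Thus

$$\mathbb ES^2=2\int_0^\infty\mathbb E[S-t;\,S>t]\,dt\le6D\lambda\,\mathbb ES\le6(\mathbb ES)^2.$$

Let $\bar S$ be the mean of 200 independent copies of $S$. By Chebyshev's inequality and (5), $\bar S\ge D\lambda/2$ with probability at least $7/8$.

Run an independent simulation up to time $T=64\cdot10^4\,nD\bar S/\varepsilon^2$, and output the fraction of time spent in $F$. When $\bar S\ge D\lambda/2$, Theorem 2 gives $T\ge32\,t_{\rm mix}/\varepsilon^2$.

Let $g(t)$ be the indicator of $F$ at time $t$ minus $\pi(F)$. The Markov property gives $|\mathbb E\,g(s)g(t)|\le\Delta(t-s)$ for $s\le t$. For any such $T$, (3) yields

$$\mathbb E\Big(\frac1T\int_0^Tg(t)\,dt\Big)^2\le\frac2T\int_0^\infty\Delta(t)\,dt\le\frac{4t_{\rm mix}}T\le\frac{\varepsilon^2}8 .$$

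The error therefore exceeds $\varepsilon$ with probability at most $1/8+1/8$.

By Lemma 1, the preliminary runs use $O(nD)$ firings. By Lemma 3, the main run uses at most $n(D+\mathbb ET/\lambda)=O(n^2D^2/\varepsilon^2)$ firings in expectation. ■

The proof applies to any set $F$ of markings. Taking the median of $O(\log(1/\eta))$ runs reduces the failure probability to $\eta$.

Since [1] decides whether $\pi(F)=0$, one might also hope for a small relative error. The next theorem shows that this is intractable.

*Theorem 5:* There is a constant $\eta>0$ such that approximating $\pi(F)$ within a factor $2^{n^\eta}$ is NP-hard. This holds even when $F$ is a single marking, $D\le2$, and all vertices are unit-rate single servers.

*Proof:* For some $\gamma>0$, it is NP-hard to approximate the independence number $\alpha$ of an $h$-vertex graph $H$ without isolated vertices within additive error $\gamma h$. This follows from the gap theorem for MAX-3SAT [22] by the usual reduction, which has one triangle per clause.

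Fix an integer $c>3/\gamma$, and put $Q=h^c$. The marked graph has a vertex $s$, the vertices of $H$, and $Q$ *test vertices* for each edge of $H$. Its edges lead

- from $s$ to each vertex of $H$,
- from the two ends of each edge of $H$ to each of its test vertices, and
- from each test vertex to $s$.

Place one token on each edge leaving $s$. The graph is live and strongly connected, with $D\le2$ and $n\le h^{c+2}$. Each firing of $s$ restores $M_0$, and $1\le\lambda\le n$.

Let $M^*$ be the marking reached when all vertices of $H$ have fired and no test vertex has. Let $P$ be the probability of visiting $M^*$ between two firings of $s$. By the renewal-reward theorem,

$$\pi(M^*)=\frac{P}{Q\,|E(H)|\,\lambda},\qquad P=\sum\ \prod_{i=0}^{h-1}\frac1{h-i+Qe_i}.$$

The sum is over the orderings of the vertices of $H$, and $e_i$ counts the edges among the first $i$ vertices.

Every ordering has $e_i\ge1$ for $i>\alpha$, and some ordering has $e_i=0$ for all $i\le\alpha$. Hence

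$$h^{-2h}Q^{\alpha+1-h}\le P\le h!\,Q^{\alpha+1-h}.$$

It follows that $h+\log_Q\pi(M^*)$ differs from $\alpha$ by at most $2h/c+O(1)$. With $\eta=1/(c+2)$, an approximation factor $2^{n^\eta}\le2^h$ adds at most $h/c$ to this error. The total is less than $\gamma h$ for large $h$. ■

## VII. The Capacitated Case

In a capacitated marked graph, a firing is legal only if it preserves given integer bounds $L(e)\le M(e)\le U(e)$. We use the auxiliary graph of [1, Sec. VII]. Each edge $e$ is marked with $M(e)-L(e)$ tokens and is accompanied by a reversed edge with $U(e)-M(e)$ tokens.

The auxiliary graph is uncapacitated and has the same legal firing sequences. Monotone rates may now depend both on the tokens available on input edges and on the room available on output edges.

*Corollary 2.1:* Let $G$ be a live, connected marked graph with finite capacities and monotone rates. Let $D'$ be its undirected diameter when edge $e$ has length $U(e)-L(e)$. Then Theorems 2 and 4 hold with $D'$ in place of $D$.

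*Proof:* The auxiliary graph is live and strongly connected. Traversing an undirected path of $G$ in both directions meets $\sum(U(e)-L(e))$ tokens, the sum being over the edges of the path. Hence $D\le D'$. ■

For example, a line of $n$ exponential machines with buffers of capacity at most $k$ mixes in $O(n^3k^2)$ mean cycle times, however unequal the machine speeds are. The next two sections also apply to capacitated graphs through the auxiliary graph.

## VIII. Loss of Memory

Theorem 2 compares distributions. Coupling from the past needs all initial conditions to be forgotten under the *same* firing times. We now prove this for single servers, without assuming exponential laws.

Call $(v,k)$, the $k$th firing of $v$, an *event* of *round* $k$. Its service takes time $w(v,k)$, and the tokens move when the service ends. The epoch of the event satisfies

$$x(v,k)=w(v,k)+\max\Big\{x(v,k-1),\ \max_{e=(u,v)}x(u,k-M_0(e))\Big\}. \tag{12}$$

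An edge $e=(u,v)$ with $M_0(e)>d_{uv}$ is never empty, and we omit such edges from (12).

The times $w(v,k)$, $k\in\mathbb Z$, are independent, and $w(v,k)$ has a density $g_v$ on $(0,\infty)$. For $\kappa\ge1$, we call them *$\kappa$-regular* if

$$\int_0^\infty\sqrt{g_v(s)\,e^{-\theta}g_v(e^{-\theta}s)}\ ds\ \ge\ 1-\kappa\theta^2,\qquad 0\le\theta\le1,\quad\forall v\in V. \tag{13}$$

The integral is the Hellinger affinity between the laws of $w$ and $e^\theta w$. For a gamma law of shape $\alpha$ it equals $(\cosh(\theta/2))^{-\alpha}\ge1-\alpha\theta^2/8$. In particular, exponential laws are 1-regular whatever their rates. Weibull and lognormal laws are also regular, with $\kappa$ depending only on the shape parameter.

Form a graph on $V\times\mathbb Z$ with an arc into $(v,k)$ from each event on the right of (12). It is acyclic, by liveness. Divide it into *blocks*

$$B_j=\{(v,k):(j-1)D<k\le jD\},$$

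each containing $nD$ events. Since $d_{uv}\le D$ and shortest paths use no omitted edge, the blocks have two properties.

(P1) Every arc stays within a block or leads to the next block.

(P2) If $j\ge i+2$, there is a path from every event of $B_i$ to every event of $B_j$.

The *weight* of a path is the sum of $w$ over its events. Let $W(y,z)$ be the greatest weight of a path from $y$ to $z$. Almost surely, all heaviest paths are unique.

Assign arbitrary real epochs to the events of $B_0$, and color each of them red or blue. Determine later epochs by (12). Color a later event red if the maximum in (12) is attained at a red predecessor, and blue otherwise.

*Lemma 4:* For $\kappa$-regular firing times there is an integer $K=O(\kappa nD)$ with the following property. For any fixed epochs and colors on $B_0$, both colors occur in $B_J$ with probability at most $2^{-\lfloor J/K\rfloor}$.

*Proof:* Put $\nu=\lceil10^6\kappa nD\rceil$, $K=2\nu+7$ and $\delta=80/\nu$. By (P1), the epochs and colors of any block serve as initial data for the later blocks, and a color that disappears never returns. So it suffices to prove the bound $1/2$ for $J=K$.

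For $0\le\theta\le\delta$, let *system $\theta$* be the system in which each red event after $B_0$ takes time $e^\theta w$ instead of $w$. This is well defined, because the color of an event is determined by its predecessors. All the systems use the same variables $w$. Write $x_\theta$ for the epochs in system $\theta$.

*Monotonicity:* For $\theta<\theta'$, the following hold.

i) An event that is red in system $\theta$ is red in system $\theta'$, and satisfies $x_{\theta'}\ge x_\theta$.

ii) An event that is blue in system $\theta'$ is blue in system $\theta$, and satisfies $x_{\theta'}\le x_\theta$.

We use induction in a topological order. If both statements hold for the predecessors of an event, then passing from $\theta$ to $\theta'$ can only raise the latest epoch of a red predecessor and lower the latest epoch of a blue one. Here an empty maximum is $-\infty$. Both statements follow for the event itself.

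*Few values of $\theta$ permit both colors:* Let $Z_j$ be the greatest $w$-weight of a path inside $B_j$. These variables are positive, independent and identically distributed. Put

$$X=Z_{K-4}+\cdots+Z_K,\qquad Y=Z_3+Z_5+\cdots+Z_{2\nu+1}.$$

Suppose that $B_K$ contains both colors in system $\theta$ and also in system $\theta'>\theta$. In system $\theta$, start at a red event $p'\in B_K$ and trace back red predecessors attaining the maximum in (12), until reaching an event $p_0\in B_0$. By (P1), this path contains events $p_1\in B_1$ and $p\in B_{K-4}$.

By (P2), some path from $p_1$ to $p$ includes the heaviest paths inside $B_3,B_5,\dots,B_{2\nu+1}$. Thus

$$x_\theta(p)-x_\theta(p_0)\ge x_\theta(p)-x_\theta(p_1)\ge Y.$$

The traced path remains red in system $\theta'$, where its service times are multiplied by a further factor $e^{\theta'-\theta}$. Therefore

$$x_{\theta'}(p)\ge x_\theta(p)+(\theta'-\theta)Y. \tag{14}$$

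On the other hand, system $\theta'$ has a blue event $q\in B_{K-2}$. Using (P2), then ii), then (P2) again, we obtain

$$x_{\theta'}(p)\le x_{\theta'}(q)\le x_\theta(q)\le x_\theta(p')\le x_\theta(p)+e^\theta X. \tag{15}$$

The last inequality holds because the traced path from $p$ to $p'$ lies in $B_{K-4},\dots,B_K$.

Since $e^\theta\le2$, (14) and (15) give $\theta'-\theta\le2X/Y$. So the set of $\theta\in[0,\delta]$ for which $B_K$ contains both colors has measure at most $2\min\{1,X/Y\}$. For each of the five terms $Z_j$ of $X$, symmetry gives

$$\mathbb E\min\{1,Z_j/Y\}\le2\,\mathbb E\frac{Z_j}{Z_j+Y}=\frac2{\nu+1}.$$

The expected measure is thus at most $20/\nu=\delta/4$. By Fubini's theorem, there is a fixed $\theta\in[0,\delta]$ for which $B_K$ contains both colors with probability at most $1/4$.

*Return to $\theta=0$:* Reveal the actual service times of system $\theta$ in $B_1,\dots,B_K$ in a topological order. Given the earlier ones, each has the law of $w$ or of $e^\theta w$. Integrating in reverse order and using (13), we find that their joint law has affinity at least

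$$(1-\kappa\delta^2)^{nDK}\ge1-\kappa\delta^2nDK$$

with the unmodified law. Affinity at least $1-u$ implies total variation distance at most $\sqrt{2u}$. As $K\le3\nu$, the distance here is at most $80\sqrt{6\kappa nD/\nu}<1/4$.

The colors are the same function of the actual service times in both systems. So in the unmodified system, $B_K$ contains both colors with probability at most $1/2$. ■

For $j\ge i+2$, say that the pair $(B_i,B_j)$ has *rank one* if $W(y,z)$, for $y\in B_i$ and $z\in B_j$, is the sum of a function of $y$ and a function of $z$.

*Theorem 6 (Memory-Loss Theorem):* Let $G$ be live and strongly connected, with single servers and $\kappa$-regular firing times. For $J\ge2$, the pair $(B_{-J},B_J)$ fails to have rank one with probability at most $2(nD)^2\,2^{-\lfloor J/K\rfloor}$, where $K=O(\kappa nD)$ is as in Lemma 4.

*Proof:* For $y\in B_{-J}$ and $z\in B_J$, let $p(y,z)$ be the last event of $B_0$ on the heaviest path from $y$ to $z$.

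Fix $y$, and condition on the firing times up to and including $B_0$. The function $W(y,\cdot)$ is finite on $B_0$ and satisfies (12) afterwards. Color one event $p\in B_0$ red and the others blue. Then $z$ is red exactly when $p(y,z)=p$. Apply Lemma 4 to every choice of $y$ and $p$. Except with probability $(nD)^22^{-\lfloor J/K\rfloor}$, the event $p(y,z)$ does not depend on $z$, for any $y$.

Next fix $z_0\in B_J$. Reversing all arcs and the order of the blocks preserves (P1) and (P2), so the proof of Lemma 4 also applies to $W(\cdot,z_0)$. Except with probability $nD\,2^{-\lfloor J/K\rfloor}$, the heaviest paths from $B_{-J}$ to $z_0$ all enter $B_0$ at the same event. By uniqueness they coincide from there on. Hence $p(y,z_0)$ does not depend on $y$.

Outside these two exceptional sets, all heaviest paths from $B_{-J}$ to $B_J$ pass through one event $p$. Then $W(y,z)=W(y,p)+W(p,z)-w(p)$. ■

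Suppose that $x$ has real values on $B_{i-1}$ and satisfies (12) from $B_i$ onward. For $z\in B_j$,

$$x(z)=\max\{x(y')+W(y,z)\}, \tag{16}$$

where the maximum is over the arcs $y'\to y$ from $B_{i-1}$ to $B_i$. If $(B_i,B_j)$ has rank one, (16) determines $x$ on $B_j$ up to an additive constant. By (12), the same is true on all later blocks. We obtain the following.

*Corollary 6.1:* Under the hypotheses of Theorem 6, let $0<\varepsilon<1$. With probability at least $1-\varepsilon$, all solutions of (12), whatever their initial epochs, agree up to additive constants after $O(\kappa nD^2\log(nD/\varepsilon))$ rounds. ■

## IX. Algorithm SAMPLE

We return to exponential single servers with rates $\mu_v$. Step 2 below is backward coupling in the manner of [9]–[11], and Theorem 6 supplies the bound on its cost. Arithmetic operations, comparisons, and draws of uniform or exponential variables are counted as unit operations.

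**Algorithm SAMPLE:**

1. Choose a vertex $v$ with probability proportional to $1/\mu_v$.
2. For $J=2,4,8,\dots$, generate the firing times on $B_{-2J},\dots,B_1$, keeping those already generated. Stop when $(B_{-2J},B_0)$ has rank one.
3. Choose any $y\in B_{-2J}$, and put $x=W(y,\cdot)$ on $B_0\cup B_1$. Let $\sigma_u$ count the events of $u$ in these two blocks whose epochs are less than $x(v,0)$. Put $M=M_0+A^t\sigma$.
4. If $k$ vertices are enabled under $M$, output $M$ with probability $1/k$. Otherwise, restart from Step 1 with fresh randomness.

### 9.1. Proof of Correctness and Termination

*Theorem 7:* For a live, strongly connected marked graph with exponential single servers, Algorithm SAMPLE terminates almost surely, and its output has law $\pi$.

*Proof:* Step 2 terminates almost surely, by Theorem 6 and translation invariance.

Fix $v$. For $j\ge1$, let $x^{(j)}$ be zero in rounds up to $-j$ and satisfy (12) afterwards. This describes the process started at $M_0$, with the rounds renumbered so that $(v,0)$ is the $j$th firing of $v$. Let $M^{(j)}$ be the marking just before that firing.

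For all sufficiently large $j$, (16) shows that $x^{(j)}$ differs from the function $x$ of Step 3 by a constant on $B_0\cup B_1$. Events in earlier blocks precede $(v,0)$, and events in later blocks follow it. The firing counts just before $(v,0)$ therefore differ from $\sigma$ by a common constant, and so $M^{(j)}=M$. Hence the law of $M$, given $v$, is the limit of the laws of $M^{(j)}$.

By the ergodic theorem and (2), the long-run fraction of the firings of $v$ that occur from a marking $M'$ is $\lambda\pi(M')r_v(M')$. This identifies the limit.

Put $C=\sum_u1/\mu_u$, and let $M'$ enable $k$ vertices. One pass through the algorithm outputs $M'$ with probability

$$\sum_{v\text{ enabled under }M'}\frac1{C\mu_v}\cdot\lambda\pi(M')\mu_v\cdot\frac1k=\frac\lambda C\,\pi(M'). \tag{17}$$

So each pass succeeds with probability $\lambda/C>0$, and the output has law $\pi$. ■

### 9.2. Complexity Analysis of Algorithm SAMPLE

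*Theorem 8:* Under the hypotheses of Theorem 7, Algorithm SAMPLE performs $O(mn^3D^3\log(nD))$ operations in expectation, uniformly in the rates.

*Proof:* At stage $J$ of Step 2, the relevant acyclic graph has $O(JDm)$ arcs. Computing heaviest paths from each of the $nD$ events of $B_{-2J}$, and testing for rank one, takes $O(JmnD^2)$ operations.

Apply Theorem 6 with $\kappa=1$. The expected sum of the values of $J$ used in a pass is $O(K\log(nD))=O(nD\log(nD))$. A pass therefore costs $O(mn^2D^3\log(nD))$ in expectation.

By (2), $\lambda\ge1/\mu_v$ for every $v$. Hence $\lambda/C\ge1/n$, and the expected number of passes is at most $n$. Wald's identity gives the stated bound, which also covers the initial computation of the distances $d_{uv}$. ■

## X. Summary and Conclusion

The token distances that decide submarking reachability also bound the time a marked graph takes to reach its steady state. A live, strongly connected marked graph with monotone exponential rates mixes in $O(nD^2)$ mean cycle times, and two coupled circuits show that this order cannot be improved. Submarking probabilities can consequently be estimated within an additive error at a cost polynomial in the size of the graph and $D$, whereas relative approximation is NP-hard even for $D\le2$.

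For single servers with $\kappa$-regular firing times, the firing epochs forget their initial values, up to a common shift, in $O(\kappa nD^2\log(nD/\varepsilon))$ rounds with probability at least $1-\varepsilon$. In the exponential case, this gives exact sampling at an expected cost polynomial in the size of the graph and $D$.

We have not determined whether the factor $\log(nD)$ in Corollary 6.1 is necessary. Nor does Theorem 3 exclude an estimation method, other than direct simulation, whose cost is polynomial in $\log D$.
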